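# The cost of covariance-weighted sensitivity indices for multivariate outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For outputs in $\mathbb R^k$, we study the isometry-invariant Sobol indices $\mathrm{Tr}(MC_{\mathbf u})/\mathrm{Tr}(M\Sigma)$ whose weight $M$ depends on the output covariance $\Sigma$. We count the model runs needed to estimate them, uniformly in the number of inputs. If $c_m r^{1-2/(m+1)}$ runs give accuracy $\varepsilon$ on linear Gaussian models, where $r$ is the stable rank of $\Sigma$, then the index is within $4\varepsilon$ of one whose weight is a polynomial in $\Sigma$ of degree less than $m$. For $M=\Sigma^{\alpha-1}$, under bounded kurtosis and at fixed accuracy, we find the exact order in $k$ of the cost for every real $\alpha$. It is bounded only for $\alpha=1$ and $\alpha=2$.

**Résumé.** *Coût des indices de sensibilité pondérés par la covariance.* Nous minorons le nombre d'appels au modèle nécessaires pour estimer ces indices. Pour les poids $\Sigma^{\alpha-1}$, à précision fixée et à kurtosis borné, nous en donnons l'ordre exact en la dimension de la sortie.

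## 1. Introduction

A computer code often returns a long vector, such as a discretized field, and can be run only a limited number of times. A sensitivity index for such a code should not depend on the choice of orthonormal output coordinates. It should also be estimable from far fewer runs than there are coordinates.

Gamboa, Janon, Klein and Lagnoux [10] considered the indices $\mathrm{Tr}(MC_{\mathbf u})/\mathrm{Tr}(M\Sigma)$. They proved that, among constant weights $M$, invariance by isometry leaves only the trace index, which also appears in [15]. They also gave a pick-freeze estimator for it. This index ignores the covariances between outputs. Once $M$ may depend on $\Sigma$, many invariant indices are available. One of them, $M=\Sigma^{-1}$, is examined in [11] and set aside, partly because it seems hard to estimate.

In this note, we determine what it costs to depart from $M=\mathrm{Id}_k$. Write $S_\alpha$ for the index with weight $\Sigma^{\alpha-1}$, and $r$ for the stable rank of $\Sigma$. Our lower bounds hold for all sequential designs, on linear Gaussian models with arbitrarily many inputs.

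- Any invariant index of this form that can be estimated with $c_m r^{1-2/(m+1)}$ runs is close to an affine combination of $S_1,\dots,S_m$ (Theorem 3.1). The exponent is optimal for every $m\ge2$.
- Under bounded kurtosis and at fixed accuracy, the cost of $S_\alpha$ has order $1$ for $\alpha\in\{1,2\}$, $k^{1-2/\alpha}$ for larger integers, $k/(\log k)^{2\min(\alpha,2)}$ for positive non-integers, and $k$ for $\alpha\le0$ (Theorem 4.1).

The closest earlier results concern the spectrum of a single matrix. For integer $m$, the sample size $k^{1-2/m}$ for $\mathrm{Tr}\,\Sigma^m$ and the cycle estimators are due to Li, Nguyen and Woodruff [17] and to Kong and Valiant [14], for linear images of vectors with independent entries. Our integer case is an adaptation of theirs. The spectrum estimator of [14] is analysed for bounded eigenvalues, with constants of order $m^{3m}$ in degree $m$. Smooth trace functionals of Gaussian covariances are treated in [13]. The threshold $r^{1/3}$ is that of the Gaussian approximation of Wishart matrices [3], and the higher thresholds appear in [4] for identity covariance.

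Polynomial approximation and moment matching are classical for nonsmooth functionals [16], and Rényi entropies show a similar split between integer and non-integer orders [1]. Recent work treats spectra in other observation models, namely matrix sketches [20] and copies of a quantum state [2,8,19]. Our estimator removes the large eigenvalues first, as do [2,19]. To our knowledge, Theorem 3.1 and both bounds in the non-integer case of Theorem 4.1 are new.

## 2. Definitions and first properties

### 2.1. Preliminaries

Let $Y=f(X)\in\mathbb R^k$, where $X$ has independent coordinates, and let $\mathbf u$ be a set of inputs. We assume that $\Sigma=\mathrm{Cov}(Y)$ is positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. Put $C_{\mathbf u}=\mathrm{Cov}(\mathbb E[Y|X_{\mathbf u}])$, so that $0\le C_{\mathbf u}\le\Sigma$. The *stable rank* is $r(\Sigma)=\mathrm{Tr}(\Sigma^2)/\lambda_1^2$.

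A model is *linear Gaussian* if, for some $p$, $X\sim\mathcal N(0,\mathrm{Id}_{2p})$, $\mathbf u=\{1,\dots,p\}$ and $f(x)=Ax_{\mathbf u}+Bx_{\sim\mathbf u}$. A model has *kurtosis at most $K$* if
$$\mathbb E\langle v,Y-\mathbb EY\rangle^4\le K\langle v,\Sigma v\rangle^2\qquad\text{for all }v\in\mathbb R^k.\tag{1}$$
Linear Gaussian models satisfy (1) with $K=3$.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $d_{TV}$ for the total variation distance.

### 2.2. Definition of the weighted indices

An *invariant index* is a quantity
$$S(f)=\frac{\mathrm{Tr}(M(\Sigma)C_{\mathbf u})}{\mathrm{Tr}(M(\Sigma)\Sigma)},$$
with $M(\Sigma)$ symmetric and nonzero denominator, such that $S(Of)=S(f)$ for all orthogonal $O$. No regularity of $M(\cdot)$ is assumed. The main examples are
$$S_\alpha(f)=\frac{\mathrm{Tr}(\Sigma^{\alpha-1}C_{\mathbf u})}{\mathrm{Tr}\,\Sigma^\alpha},\qquad\alpha\in\mathbb R.$$

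**Lemma 2.1.** *Fix an orthonormal eigenbasis of $\Sigma$, and let $s_j=(C_{\mathbf u})_{jj}/\lambda_j\in[0,1]$. Then $S=\sum_jw_js_j$, where $w$ depends only on the eigenvalues and $\sum_jw_j=1$. For $S_\alpha$, $w_j$ is proportional to $\lambda_j^\alpha$.*

*Proof:* Normalize so that $\mathrm{Tr}(M(\Sigma)\Sigma)=1$. Every pair $0\le C_{\mathbf u}\le\Sigma$ comes from a linear Gaussian model, so invariance gives $M(O\Sigma O^t)=OM(\Sigma)O^t$. Taking for $O$ the sign change of one eigenvector shows that $M(\Sigma)$ is diagonal. Put $w_j=\lambda_jM_{jj}$. ∎

### 2.3. The cost of an index

A *procedure with $N$ runs* knows $\mathbf u$ and the law of $X$. It evaluates $f$ at $N$ points, chosen sequentially and possibly at random, and returns a number. It is *$\varepsilon$-accurate* on a class of models if, for each of them, its error is at most $\varepsilon$ with probability at least $3/4$. The same $N$ must serve for every number of inputs.

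For $c,d\in(0,\infty)^k$, let $S(c,d)$ be the value of the index when $C_{\mathbf u}=\mathrm{diag}(c)$ and $\Sigma=\mathrm{diag}(c+d)$. Let
$$W(c,d)=\sum_{j=1}^k\xi_j\xi_j^t,\qquad \xi_j\sim\mathcal N\big(0,\mathrm{diag}(c_j\mathrm{Id}_N,d_j\mathrm{Id}_N)\big)\text{ independent}.$$
We call $(c_j,d_j)$ the $j$-th *component*.

**Lemma 2.2.** *Let $(c^0,d^0)$ and $(c^1,d^1)$ be random, with finitely many values. Suppose that $d_{TV}(W(c^0,d^0),W(c^1,d^1))\le1/4$ and that, for some $t_1>t_0+2\varepsilon$,*
$$\mathbb P(S(c^0,d^0)\le t_0)\ge0.9,\qquad\mathbb P(S(c^1,d^1)\ge t_1)\ge0.9.$$
*Then no procedure with $N$ runs is $\varepsilon$-accurate on the linear Gaussian models whose spectrum is a value of $c^0+d^0$ or $c^1+d^1$.*

*Proof:* Under hypothesis $i$, take $A=O\,\mathrm{diag}(c^i)^{1/2}V$ and $B=O\,\mathrm{diag}(d^i)^{1/2}V'$. Here $O$ is uniform on the orthogonal group, $V,V'$ are uniform $k\times p$ matrices with orthonormal rows, and all are independent. The index of this model is $S(c^i,d^i)$.

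Reveal both $Ax_{\mathbf u}$ and $Bx_{\sim\mathbf u}$ at each run. By Gram–Schmidt, it suffices to consider procedures that choose two orthonormal sequences $(e_l)$, $(e_l')$ and receive $Ae_l$, $Be_l'$. The law of $(A,B)$ is invariant under separate right multiplications by orthogonal matrices. By induction on $l$, the conditional law of each answer given the past is the same function of the earlier answers as for the canonical basis. Hence the procedure can be simulated from the first $N$ columns of $A$ and of $B$.

As $p\to\infty$, a fixed block of a uniform orthogonal $p\times p$ matrix, multiplied by $\sqrt p$, converges in total variation to a standard Gaussian matrix [7]. So, up to $o(1)$ in total variation, the data are $O\Xi$, where $\Xi$ has rows $\xi_j^t$. The law of $O\Xi$ given $\Xi^t\Xi=W$ is the same under both hypotheses. Every test therefore has a sum of error probabilities at least $3/4-o(1)$. An $\varepsilon$-accurate procedure would give a test with sum at most $2(0.25+0.1)=0.7$. ∎

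## 3. Polynomial weights are the only cheap choices

The following theorem is a statistical counterpart of the uniqueness result of [10].

**Theorem 3.1.** *For each integer $m\ge2$ there is $c_m>0$ with the following property. Let $S$ be an invariant index, let $\Sigma$ be positive definite, and let*
$$1\le N\le c_m\,r(\Sigma)^{1-2/(m+1)}.$$
*Suppose that a procedure with $N$ runs is $\varepsilon$-accurate on the linear Gaussian models having the spectrum of $\Sigma$. Then there are reals $a_1,\dots,a_m$, depending on $S$ and on this spectrum, with $\sum a_l=1$ and*
$$\Big|S(f)-\sum_{l=1}^ma_lS_l(f)\Big|\le4\varepsilon$$
*for every model $f$ with output covariance $\Sigma$.*

In this section $n=2N$, and
$$\Theta_+=\mathrm{diag}(\tfrac34\mathrm{Id}_N,\tfrac14\mathrm{Id}_N),\qquad\Theta_-=\mathrm{Id}_n-\Theta_+.$$
A tensor $T$ of order $l$ over the space of symmetric $n\times n$ matrices defines a differential operator $\partial_T$ of order $l$ on that space. We start with a smoothing estimate.

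**Lemma 3.2.** *Let $W=\sum_j\lambda_jg_jg_j^t$, where $0<\lambda_j\le1$ and the $g_j$ are independent centered Gaussian vectors, each with covariance $\Theta_+$ or $\Theta_-$. Suppose that $r=\sum\lambda_j^2\ge16ln$. If $F$ is smooth with compact support and $|F|\le1$, then $\Phi(x)=\mathbb EF(x+W)$ satisfies*
$$\sup_x|\partial_T\Phi(x)|\le C_l\,r^{-l/2}|T|$$
*for every tensor $T$ of order $l$.*

*Proof:* We first show that, if $r\ge8n$, there is a random symmetric matrix $J$ such that, for all such $F$ and all symmetric $H$,
$$\mathbb E\,\partial_HF(W)=\mathbb E[F(W)\langle J,H\rangle],\qquad\mathbb E\langle J,H\rangle^2\le C|H|^2/r.\tag{2}$$

Let $B$ be the matrix with columns $b_j=\lambda_jg_j$, and let $G=BB^t$. For a unit vector $x$, the entries of $B^tx$ are independent centered Gaussians with variances in $[\lambda_j^2/4,\lambda_j^2]$. Gaussian concentration and a $1/2$-net give $\mathbb E\|B\|^6\le Cr^3$. Since $\prod_j(1+2s\lambda_j^2)\ge(1+2s)^r$ for $s\ge0$, Chernoff's bound gives
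$$\mathbb P(|B^tx|\le2t\sqrt r)\le(16et^2)^{r/2}.$$
Using a $t^2$-net, we get, for $t$ below an absolute constant,
$$\mathbb P\big(\lambda_{\min}(G)\le t^2r\big)\le\mathbb P(\|B\|>\sqrt r/t)+(3/t^2)^n(16et^2)^{4n}\le Ct^6.$$
Hence $\mathbb E\|G^{-1}\|^2\le C/r^2$.

Moving each $g_j$ with velocity $\frac12HG^{-1}b_j$ moves $W$ with velocity $H$. Let $U$ be this vector field, written in standard Gaussian coordinates. As $\|\Theta_\pm^{-1/2}\|=2$, we have $|U|^2\le|H|^2\|G^{-1}\|$. Moreover,
$$d(G^{-1}B)=G^{-1}\,dB\,(\mathrm{Id}-B^tG^{-1}B)-G^{-1}B\,dB^t\,G^{-1}B.$$
Summing squares over the coordinates gives $|DU|^2\le2(r+n)|H|^2\|G^{-1}\|^2$.

The field $U$ is smooth outside an algebraic set of codimension at least two, so these bounds place it in the Gaussian Sobolev space. Its Gaussian divergence has second moment at most $\mathbb E|U|^2+\mathbb E|DU|^2$ [18, Proposition 1.3.1]. This divergence is linear in $H$, and we call it $\langle J,H\rangle$. This proves (2).

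Now split the terms of $W$ into $l$ groups, each with $\sum\lambda_j^2\ge r/(2l)\ge8n$. Applying (2) once in each group yields
$$\partial_T\Phi(x)=\mathbb E\big[F(x+W)\langle T,J_1\otimes\dots\otimes J_l\rangle\big].$$
The $J_i$ are independent, so the second-moment operator of their tensor product has norm at most $(2Cl/r)^l$. The Cauchy–Schwarz inequality concludes. ∎

**Proposition 3.3.** *Let $0<\lambda_j\le1$ and $r=\sum\lambda_j^2$. Let $h\in\{\pm1\}^k$ satisfy $|\sum_jh_j\lambda_j^l|\le2m$ for $1\le l\le m$. Put $W_h=\sum_j\lambda_jg_jg_j^t$, with independent $g_j\sim\mathcal N(0,\Theta_{h_j})$. If $c_m$ is small enough and $1\le N\le c_mr^{1-2/(m+1)}$, then $d_{TV}(W_h,W_{-h})\le1/4$.*

*Proof:* Put $\theta=\sqrt{n/r}$. Both $\theta$ and $r\theta^{m+1}$ are small when $c_m$ is small. Implied constants depend only on $m$.

By the Steinitz lemma [12], vectors of norm at most one in an $m$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $m$. Apply it in the supremum norm to the vectors $h_j(\lambda_j,\dots,\lambda_j^m)$, completed by $2m$ vectors that cancel their sum. We obtain an order of the indices $j$ in which all partial sums are $O(1)$.

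We pass from $W_h$ to $W_{-h}$ by treating the indices in this order. For each $j$, we decrease the coefficient of $g_jg_j^t$ from $\lambda_j$ to $0$, change the type $\pm$ of $g_j$, and increase the coefficient back to $\lambda_j$. Call this path $(W_t)_{0\le t\le1}$. For $F$ as in Lemma 3.2, set
$$u_t(x)=\mathbb EF(x+W_t-\mathbb EW_t).$$
Let $z_l^\pm(t)$ be the sum of the $l$-th powers of the coefficients of type $\pm$, minus its value at $t=0$. By the choice of order, $z_l^\pm(t)=O(1)$ for $l\le m$.

Let $\nabla$ be the symmetric matrix of derivations defined by $\partial_H=\mathrm{Tr}(H\nabla)$, and put
$$D_l^\pm=\frac{2^{l-1}}l\,\mathrm{Tr}\big((\Theta_\pm\nabla)^l\big).$$
A product of such operators, of total order $l\le3m+2$, has a coefficient tensor of norm $O(n^{l/2})$. Lemma 3.2, applied to the terms that are not moving, shows that this product maps $u_t$ to a function bounded by $O(\theta^l)$.

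Suppose that the moving term is $\lambda gg^t$, with $g\sim\mathcal N(0,\Theta)$ and $\Theta=\Theta_\pm$. Then $u_t(x)=\mathbb E\Phi(x+\lambda gg^t-\lambda\Theta)$, where $\Phi$ is $F$ averaged over the other centered terms. For a matrix $A$ of constant-coefficient operators, Gaussian integration by parts gives
$$\mathbb E[(g^tAg)\Phi]=\mathbb E[\mathrm{Tr}(\Theta A)\Phi]+2\lambda\,\mathbb E[(g^tA\Theta\nabla g)\Phi],$$
all functions being evaluated at $x+\lambda gg^t-\lambda\Theta$. We iterate this $q=2m+1$ times, starting from $A=\nabla$. The first-order term cancels with the centering, and we obtain
$$\partial_\lambda u_t=\sum_{l=2}^ql\lambda^{l-1}D_l^\pm u_t+(2\lambda)^q\,\mathbb E\big[(g^t(\nabla\Theta)^q\nabla g)\Phi\big].\tag{3}$$
The last operator has order $q+1$ and a tensor of norm at most $|g|^2n^{q/2}$. The last term of (3) is therefore
$$O(\lambda\sqrt n\,\theta^{2m+2})=O(\lambda\theta^{m+1}),$$
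since $\sqrt n\,\theta^{m+1}\le r\theta^{m+1}\le1$. The same bound holds after applying any product of the $D_l^\pm$ of order at most $m$.

The low-order terms of (3) are too large to be summed along the path, so we compensate for them. Let $Q_t$ be the part of order at most $m$ of the formal series
$$\exp\Big(-\sum_{l=2}^m\big(z_l^+(t)D_l^++z_l^-(t)D_l^-\big)\Big).$$
All these operators commute, and $\partial_\lambda z_l^\pm=l\lambda^{l-1}$ for the moving type. Thus
$$\partial_\lambda Q_t+Q_t\sum_{l=2}^ql\lambda^{l-1}D_l^\pm$$
has no term of order at most $m$, and its other coefficients are $O(\lambda)$. It follows that $\partial_\lambda(Q_tu_t)=O(\lambda\theta^{m+1})$. Integrating along the path,
$$|Q_1u_1-u_0|=O\Big(\sum_j\lambda_j^2\,\theta^{m+1}\Big)=O(r\theta^{m+1}).$$

We also have $Q_1u_1=u_1+O(\theta^2)$. Finally, $\mathbb EW_h-\mathbb EW_{-h}=(\sum h_j\lambda_j)(\Theta_+-\Theta_-)$ has norm $O(\sqrt n)$, so a translation by this matrix changes $u_1$ by $O(\theta)$. As $F$ is arbitrary, $d_{TV}(W_h,W_{-h})=O(\theta+r\theta^{m+1})$. ∎

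*Proof of Theorem 3.1:* Let $w$ be as in Lemma 2.1, and let $E\subset\mathbb R^k$ be spanned by the vectors $(\lambda_j^l)_j$ for $1\le l\le m$. By duality,
$$\mathrm{dist}_{\ell^1}(w,E)=\max\{\langle w,h\rangle:\ h\in[-1,1]^k,\ h\perp E\}.$$
The maximum is attained at a vertex, which has at most $m$ coordinates different from $\pm1$. Round each of these to $\pm1$ without decreasing $\langle w,h\rangle$. The resulting $h$ satisfies the hypothesis of Proposition 3.3 for the numbers $\lambda_j/\lambda_1$.

Take $c_j=\lambda_j(\frac12\pm\frac14h_j)$ and $d_j=\lambda_j-c_j$. The two values of $S(c,d)$ differ by $\langle w,h\rangle/2$, and the two laws of $W(c,d)$ are within $1/4$ of each other. Lemma 2.2 forces $\langle w,h\rangle\le4\varepsilon$.

Therefore $w=\sum_la_lw^{(l)}+e$, where $w^{(l)}$ is the weight vector of $S_l$ and $\|e\|_{\ell^1}\le4\varepsilon$. Add $\sum_je_j$ to $a_1$. Then $\sum a_l=1$, and the new remainder has sum zero and $\ell^1$ norm at most $8\varepsilon$. Its scalar product with any $s\in[0,1]^k$ is at most $4\varepsilon$ in absolute value. ∎

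## 4. Estimation of $S_\alpha(f)$

**Theorem 4.1.** *Fix $\alpha\in\mathbb R$, $K\ge3$ and $0<\varepsilon<1/2$. Let $N_\alpha(k)$ be the least number of runs of a procedure for $S_\alpha$ that is $\varepsilon$-accurate on the models with output in $\mathbb R^k$ and kurtosis at most $K$. As $k\to\infty$,*
$$N_\alpha(k)\asymp\begin{cases}1&\text{if }\alpha\in\{1,2\},\\ k^{1-2/\alpha}&\text{if }\alpha\in\{3,4,\dots\},\\ k/(\log k)^{2\min(\alpha,2)}&\text{if }\alpha>0\text{ is not an integer},\\ k&\text{if }\alpha\le0,\end{cases}$$
*with constants depending on $\alpha,K,\varepsilon$. The lower bounds hold already for linear Gaussian models.*

This shows that the exponent in Theorem 3.1 is optimal. Let $\Sigma$ have the eigenvalues $1,\dots,m+1$ with equal multiplicities, so that $r(\Sigma)\asymp k$. Then $S_{m+1}$ costs $O(r(\Sigma)^{1-2/(m+1)})$ runs. By Vandermonde's determinant, its distance from the affine combinations of $S_1,\dots,S_m$ is positive and independent of $k$.

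The two indices with bounded cost can disagree completely. Let $r$ principal components of variance $1$ depend only on $X_{\mathbf u}$, and let $r^3$ others, of variance $r^{-3/2}$, depend only on $X_{\sim\mathbf u}$. Then $S_1\to0$ and $S_2\to1$ as $r\to\infty$.

Throughout the proof, $\beta=\min(\alpha,2)$.

### 4.1. Lower bounds

To obtain the logarithms, we must match about $\log k$ moments with explicit constants. Let $W_r$ be a standard Wishart matrix of size $2N$ with $r$ degrees of freedom. Fix $d>0$. For a probability measure $\mu$, let $P_\mu$ be the law of $W_r+\xi\xi^t$, where $\xi$ is independent of $W_r$ and corresponds to the component $(x,d)$ with $x\sim\mu$.

**Lemma 4.2.** *Let $1\le q\le N$, and let $\mu,\nu$ have the same moments of order less than $q$.*

*(i) If $\mu,\nu$ are carried by $(0,1]$, $d\le1$ and $r=16N$, then $d_{TV}(P_\mu,P_\nu)\le2^{-q}$.*

*(ii) If $\mu,\nu$ are carried by $[1,1+L]$ and $d=1$, then $d_{TV}(P_\mu,P_\nu)\le(6L\sqrt{N/r})^q$.*

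*Proof:* Let $v$ be a uniform unit vector in $\mathbb R^{r+1}$. Then $P_\mu$ is the law of the Gram matrix of $2N$ Gaussian vectors, independent given $(x,v)$. The first $N$ have covariance $\mathrm{Id}+(x-1)vv^t$ and the others $\mathrm{Id}+(d-1)vv^t$. We compare the laws of these vectors through their densities with respect to the standard Gaussian law. Primes denote independent copies.

(i) Let $U=\langle v,v'\rangle^2\sim\mathrm{Beta}(\frac12,\frac r2)$. The densities for two values $x,y$ have scalar product
$$\mathbb E\big[(1-(1-x)(1-y)U)^{-N/2}(1-(1-d)^2U)^{-N/2}\big].$$
Expand the first factor, integrate twice against $\mu-\nu$, and write $(a)_j$ for the rising factorial. The terms of degree $j<q$ vanish, so the squared $L^2$ distance is at most
$$\mathbb E\Big[(1-U)^{-N/2}\sum_{j\ge q}\frac{(N/2)_j}{j!}U^j\Big]\le\frac{(N/2)_q}{q!}\,\mathbb E\big[U^q(1-U)^{-N-q}\big],$$
by Taylor's formula. The right side equals
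$$\frac{(N/2)_q(1/2)_q}{q!}\,\frac{\Gamma(7N-q)\,\Gamma(8N+\frac12)}{\Gamma(7N+\frac12)\,\Gamma(8N)}\le2\Big(\frac{3N/2}{6N}\Big)^q=2\cdot4^{-q}.$$

(ii) The data matrix is a standard Gaussian matrix plus $\sqrt{x-1}\,vg^t$, where $g$ is standard Gaussian in the first $N$ coordinates and zero in the others. Condition on $\gamma=|g|^2$ and put $e=g/|g|$. The scalar product of two densities is now
$$\mathbb E\exp\Big(\gamma\sqrt{(x-1)(y-1)}\,\langle v,v'\rangle\langle e,e'\rangle\Big)=\sum_ja_j\gamma^{2j}(x-1)^j(y-1)^j,$$
where $0\le a_j\le\frac{((2j-1)!!)^2}{(2j)!}(rN)^{-j}\le(rN)^{-j}$. With $t=L\gamma/\sqrt{rN}$, the squared $L^2$ distance is at most $\sum_{j\ge q}t^{2j}$. The conditional total variation distance is thus at most $(2t)^q$, a bound that is trivial when $t>1/2$. Finally, $\mathbb E\gamma^q\le(3N)^q$. ∎

**Lemma 4.3.** *Let $\alpha>0$ be a non-integer and $\delta>0$. There is $a>0$ such that, for every $q\ge1$, some finitely supported probability measures $\mu,\nu$ on $[0,q^2]$ have the same moments of order less than $q$ and satisfy*
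$$\int x^\alpha d\mu\ge a,\qquad\int x^\alpha d\nu\le\delta\int x^\alpha d\mu.$$

*Proof:* Let $b=\lceil\alpha\rceil+1$ and $0<\eta<1/2$. Put $x_0=0$, $x_s=\eta^{b+1-s}$ for $1\le s\le b$, and
$$G(x)=\prod_{j=1}^q(1-x/j^2),\qquad\Omega(x)=G(x)\prod_{s=0}^b(x-x_s).$$
The signed measure $\sigma$ with mass $1/\Omega'(x)$ at each root $x$ of $\Omega$ is a multiple of a divided difference. It annihilates the polynomials of degree less than $q+b$.

We have
$$|G'(j^2)|=\frac{(q-j)!\,(q+j)!}{2j^2\,q!^2}\ge\frac1{2j^2},$$
so $|\sigma|(\{j^2\})\le2^{b+2}j^{-2b}$. These atoms contribute $O(1)$ to the mass and to the $\alpha$-th moment of $|\sigma|$, uniformly in $\eta$ and $q$.

Let $m_s=x_s^\alpha|\sigma|(\{x_s\})$. As $\eta\to0$, uniformly in $q$,
$$m_s\sim x_s^{\alpha-s}\prod_{t>s}x_t^{-1},\qquad m_{s+1}/m_s\sim\eta^{s-\alpha},\qquad m_b\sim\eta^{\alpha-b}\to\infty.$$
Since $\alpha$ is not an integer, we can fix $\eta$ so that all the other atoms together contribute at most $\delta m_{\lceil\alpha\rceil}$ to the $\alpha$-th moment, and $m_{\lceil\alpha\rceil}\ge1$. For this $\eta$, the mass of $|\sigma|$ is bounded in $q$. Normalize the positive and negative parts of $\sigma$, and call $\mu$ the one that charges $x_{\lceil\alpha\rceil}$. ∎

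*Proof of the lower bounds in Theorem 4.1:* We apply Lemma 2.2. In each case we describe hypothesis 1, under which $S_\alpha$ is close to $1$. Hypothesis 0 is obtained by exchanging $c$ and $d$, which turns $S_\alpha$ into $1-S_\alpha$. The cases $\alpha=1,2$ are trivial.

*Positive non-integer $\alpha$.* Take $q=\lceil2\log_2k\rceil$, $N=\lfloor\kappa k/(\log k)^{2\beta}\rfloor$ and $0<\zeta\le1$, with $\mu,\nu$ as in Lemma 4.3. We use the following independent components:

- $\lfloor k/4\rfloor$ components $(x+\zeta,\zeta)$ with $x\sim\mu$;
- $\lfloor k/4\rfloor$ components $(\zeta,x+\zeta)$ with $x\sim\nu$;
- if $\alpha<2$, $16N$ components $(q^2+1,q^2+1)$;
- all remaining components equal to $(\zeta,\zeta)$.

Up to reordering, the two hypotheses differ by the exchange of $\mu$ and $\nu$. Make this exchange one component at a time. If $\alpha<2$, use Lemma 4.2(i) after rescaling by $q^2+1$. If $\alpha>2$, use Lemma 4.2(ii) after rescaling by $\zeta$, with $r\ge k/2$ and $L=q^2/\zeta$. The unused components add an independent matrix, which cannot increase the distance. For $\kappa$ small enough in terms of $\zeta$, each step costs at most $2^{-q}$. The total distance is at most $1/k$.

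Next,
$$1-S_\alpha=\frac{\sum_jd_j(c_j+d_j)^{\alpha-1}}{\sum_j(c_j+d_j)^\alpha}.$$
Both sums have standard deviation $o(k)$, and the denominator has mean at least $\lfloor k/4\rfloor\int x^\alpha d\mu$. For the first family we use
$$\zeta(x+2\zeta)^{\alpha-1}\le\delta(x+2\zeta)^\alpha+(\zeta/\delta)^\alpha,$$
and for the others $d_j\le c_j+d_j$. The third family contributes $O(\kappa k)$. With probability tending to one,
$$1-S_\alpha\le C_\alpha\big(\delta+(\zeta/\delta)^\alpha/a+\kappa/a\big).$$
Choosing $\delta$, then $\zeta$, then $\kappa$ small makes this less than $1/2-\varepsilon$.

*Integer $\alpha\ge3$.* Take one component $(1+L,1)$ with $L=(k/\delta)^{1/\alpha}$, and all the others $(1,1)$. Then $1-S_\alpha\le2^\alpha\delta+o(1)$. Two applications of Lemma 4.2(ii) with $q=1$ bound the distance by $12L\sqrt{N/(k-1)}$. This is at most $1/4$ when $N$ is a small multiple of $k^{1-2/\alpha}$.

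*The case $\alpha\le0$.* Take $2N\le\delta k$ components $(1,1)$, and all the others $(\eta(1-\delta),\eta\delta)$ with $\eta\le1$. Then $S_\alpha\ge(1-\delta)^2$. Since $W_{2N}$ has a density, both laws of $W$ converge to that of $W_{2N}$ in total variation as $\eta\to0$. ∎

### 4.2. Upper bounds

We count runs only, and make no claim about computing time.

Let $Y'$ be an independent copy of $Y$, and let $Y^{\mathbf u}$ be the pick-freeze copy, obtained by resampling $X_{\sim\mathbf u}$. The centered vectors $(Y-Y')/\sqrt2$ and $(Y-Y^{\mathbf u})/\sqrt2$ have covariances $\Sigma$ and $\bar C=\Sigma-C_{\mathbf u}$. For $0\le s\le1$, four runs thus produce a centered vector with covariance $\Sigma+s\bar C$ and kurtosis at most $64K$.

For $\alpha\ne0$, put $\varphi(s)=\mathrm{Tr}(\Sigma+s\bar C)^\alpha$, so that $\varphi'(0)=\alpha(1-S_\alpha)\varphi(0)$. In an eigenbasis of $\Sigma+s\bar C$, with eigenvalues $y_i$,
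$$\varphi''(s)=\alpha\sum_{i,j}\frac{y_i^{\alpha-1}-y_j^{\alpha-1}}{y_i-y_j}\,y_iy_jB_{ij}^2,\qquad B_{ij}=\frac{\bar C_{ij}}{\sqrt{y_iy_j}},$$
where the quotient is a derivative if $y_i=y_j$. We have $0\le B\le\mathrm{Id}$, and the factor of $B_{ij}^2$ is $O(y_i^\alpha+y_j^\alpha)$. Hence $\varphi''(s)=O(\varphi(s))=O(\varphi(0))$, and
$$1-S_\alpha=\frac{\varphi(s)/\varphi(0)-1}{\alpha s}+O(s),$$
with a constant depending only on $\alpha$. For $\alpha=0$, take $\varphi(s)=k^{-1}\log\det(\Sigma+s\bar C)$. Then $\varphi'(0)=1-S_0$ and $|\varphi''|\le1$.

We are left with a one-sample problem. From now on, $Z_1,\dots,Z_n$ are independent copies of a centered vector $Z$ with covariance $\Sigma$ and kurtosis at most $K$. For each fixed $\delta>0$, we must estimate $\mathrm{Tr}\,\Sigma^\alpha$ with relative error $O(\delta)$, or $k^{-1}\log\det\Sigma$ with error $O(\delta)$, with probability at least $0.9$. By (1) and Minkowski's inequality, for $A\ge0$,
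$$\mathbb E\langle Z,AZ\rangle^2\le K(\mathrm{Tr}A\Sigma)^2,\qquad\mathbb E\langle Z_1,AZ_2\rangle^4\le K^2(\mathrm{Tr}A\Sigma A\Sigma)^2.\tag{4}$$

Let $U_j$ be the average of $Z_{i_1}Z_{i_1}^t\cdots Z_{i_j}Z_{i_j}^t$ over all tuples of distinct indices, with $U_0=\mathrm{Id}$. It is an unbiased estimator of $\Sigma^j$.

*Positive integer $\alpha$.* We use $\mathrm{Tr}\,U_\alpha$. For $\alpha=1$, (4) suffices. Let $\alpha\ge2$. The conditional expectation of the kernel given $l$ of its variables is a cyclic product $\prod_{i=1}^l\langle Z_i,\Sigma^{b_i-1}Z_{i+1}\rangle$, with $b_i\ge1$ and $\sum b_i=\alpha$.

For $l=1$, its second moment is at most $K(\mathrm{Tr}\,\Sigma^\alpha)^2$. For $l\ge2$, each variable occurs in two factors, so the mean of the squared product is at most the product of the $L^2$ norms of the squared factors [9]. By (4) and Hölder's inequality, this is at most
$$\prod_iK\,\mathrm{Tr}\,\Sigma^{2b_i}\le(Kk^{1-2/\alpha})^l(\mathrm{Tr}\,\Sigma^\alpha)^2.$$
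The relative variance is therefore $O\big(\sum_{l=1}^\alpha(Kk^{1-2/\alpha}/n)^l\big)$, as required.

The other cases need a preliminary estimate of the covariance.

**Lemma 4.4.** *Let $0<\delta\le1/4$ and $\Lambda\ge0$. There are $C,c>0$, depending only on $K$ and $\delta$, and an estimator $P$ such that, if $n\ge C\sum_j\lambda_j/(\lambda_j+\Lambda)$, then*
$$(1-\delta)P\le\Sigma+\Lambda\,\mathrm{Id}\le(1+\delta)P$$
*with probability at least $1-e^{-cn}$.*

*Proof:* Put $A=\Sigma+\Lambda\,\mathrm{Id}$, $b=48K/\delta$, and
$$F(v)=\frac1n\sum_i\min(\langle v,Z_i\rangle^2,b)+\Lambda|v|^2.$$
On $\mathcal E=\{v:\langle v,Av\rangle\le2\}$, we have $|\mathbb EF(v)-\langle v,Av\rangle|\le4K/b=\delta/12$. Symmetrization and contraction give
$$\mathbb E\sup_{\mathcal E}|F-\mathbb EF|=O\Big(\sqrt{b\,\mathrm{Tr}(\Sigma A^{-1})/n}\Big).$$
By the bounded differences inequality, with the stated probability, $|F(v)-\langle v,Av\rangle|\le\delta/4$ on $\mathcal E$.

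Let $P$ be the first rational positive definite matrix, in a fixed enumeration, such that $|F(v)-1|\le\delta/2$ whenever $\langle v,Pv\rangle=1$. On the above event, every matrix close enough to $A$ qualifies. Since $F$ is nondecreasing along rays, $\langle v,Pv\rangle=1$ forces $v\in\mathcal E$, and then $|\langle v,Av\rangle-1|\le\delta$. ∎

*The case $\alpha\le0$.* With $\Lambda=0$ and $n=O(k)$, Lemma 4.4 gives every eigenvalue up to a factor $1\pm\delta$. This settles the case.

For the remaining case we need the variance of $\widehat Q=\sum_jq_j\mathrm{Tr}\,U_j$, for a polynomial $Q(x)=\sum_jq_jx^j$ of growing degree. The next bound contains no factorial of the degree, which is what gives the exact power of $\log k$.

**Lemma 4.5.** *Let $1\le L\le\Lambda$ and $\|\Sigma\|\le\Lambda/2$. Let $Q$ have degree at most $m$, with $|Q|\le1$ on $[0,\Lambda]$. Suppose that*
$$d\ge\sum_j\frac{\lambda_j^2}{L(L+\lambda_j)},\qquad n\ge16Kd,\qquad\tau:=(m+2)^3(\Lambda/d)^{1/12}\le\frac12.$$
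*Then $\widehat Q$ has mean $\mathrm{Tr}\,Q(\Sigma)$ and standard deviation at most $Ck\Lambda e^{2m\sqrt{L/\Lambda}}\sqrt\tau$, where $C$ is absolute.*

*Proof:* Put $\rho=\sqrt{L/\Lambda}$ and consider the ellipse $z=\Lambda\sin^2(t+i\rho)$, $0\le t\le\pi$. It surrounds $[0,\Lambda]$ and has length $O(\Lambda)$. On it, $|Q|\le e^{2m\rho}$ by Bernstein's inequality. For $\lambda=\Lambda\sin^2\phi$ with $0\le\phi\le\pi/4$,
$$|z-\lambda|^2=\Lambda^2\big(\sin^2(t-\phi)+\sinh^2\rho\big)\big(\sin^2(t+\phi)+\sinh^2\rho\big)\ge L(L+\lambda),\tag{5}$$
because $\sin^2(t-\phi)+\sin^2(t+\phi)\ge2\sin^2\phi$.

Let $R=(z-\Sigma)^{-1}$ and $\Delta_i=Z_iZ_i^t-\Sigma$, and fix a unit vector $e$. Let $H_l(z)$ be the average, over distinct indices, of
$$h(i_1,\dots,i_l)=e^tR\Delta_{i_1}R\cdots\Delta_{i_l}Re.$$
Expanding $U_j$ in the $\Delta_i$ and using Cauchy's formula gives
$$e^t\Big(\sum_jq_jU_j-Q(\Sigma)\Big)e=\frac1{2\pi i}\oint Q(z)\sum_{l=1}^mH_l(z)\,dz.$$
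It suffices to show that $\mathbb E|H_l|^2\le2\tau4^{-l}$, and then to sum over $l$ and over a basis of vectors $e$. The $\Delta_i$ are independent and centered, and $n\ge2m$. Hence
$$\mathbb E|H_l|^2\le(2/n)^l\sum_{\pi\in\mathfrak S_l}\Big|\mathbb E\big[h(1,\dots,l)\overline{h(\pi(1),\dots,\pi(l))}\big]\Big|.\tag{6}$$

Write $R=R_0^{1/2}VR_0^{1/2}$, where $R_0=(R^*R)^{1/2}$ is real and $V$ is unitary. The vector $\eta=R_0^{1/2}Z$ has covariance $\Gamma=\Sigma R_0$. By (5), $\|R_0\|\le1$, $|\Gamma|^2\le d$ and $\|\Gamma\|^2\le\Lambda$. Consider the tensor $T=\mathbb E\eta^{\otimes4}-\Gamma\otimes\Gamma$. By (4), $|T|\le2Kd$. For a unit vector $w$ and an independent copy $\eta'$, Hölder's inequality gives
$$\big|\mathbb E\langle w,\eta\rangle\eta^{\otimes3}\big|^2=\mathbb E\langle w,\eta\rangle\langle w,\eta'\rangle\langle\eta,\eta'\rangle^3\le K^2\|\Gamma\|d^{3/2}.$$
View $T$ as a linear map from some of its four factors to the others. Its norm is always at most $2Kd$. When the factors are split as one against three, it is at most $2Kd\,\omega$, where $\omega=(\Lambda/d)^{1/4}\le1$.

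The term of $\pi$ in (6) is a tensor contraction along a multigraph. This multigraph is the union of two paths through the vertices $1,\dots,l$, one in natural order and one in the order $\pi$, each with two end leaves of its own. Inner vertices carry $T$, edges carry unitary matrices, and leaves carry vectors of norm at most one.

Any linear order of the vertices writes the contraction as a composition of linear maps, one for each vertex, from its edges to earlier vertices to its edges to later ones. We therefore gain a factor $\omega$ at each inner vertex with an odd number of edges to earlier vertices.

Call an inner vertex *irregular* if its two neighbours are not the same in both paths, and let $b$ be the number of such vertices. The edges at an irregular vertex have multiplicities $(2,1,1)$ or $(1,1,1,1)$. In a uniformly random order, it gains the factor $\omega$ with probability $1/3$ or $2/5$ respectively. Some order thus bounds the term by $(2Kd)^l\omega^{b/3}$.

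The vertex $1$ is adjacent to a leaf, so $b\ge1$. The permutation $\pi$ is determined by the irregular vertices and their neighbours in the second path. Hence at most $(l+2)^{3b}$ permutations have a given $b$, and (6) is at most
$$(4Kd/n)^l\sum_{b\ge1}\tau^b\le2\tau4^{-l}.\qquad∎$$

*Positive non-integer $\alpha$.* Suppose first that $\mathrm{Tr}\,\Sigma^\alpha\le k$, so that $\sum_j\lambda_j^\gamma\le k$ for all $0<\gamma\le\alpha$. We estimate $\mathrm{Tr}\,\Sigma^\alpha$ with error $O(\delta k)$ and failure probability at most $k^{-1/30}$, for large $k$. Implied constants in the errors depend only on $\alpha$. Put
$$L=\theta(\log k)^2,\qquad\Lambda_0=L^{\beta/\min(\alpha,1)},$$
where $\theta>0$ is chosen below. We use two independent samples, each of size a large multiple of $kL^{-\beta}$.

*Step 1: the large eigenvalues.* We have
$$\sum_j\frac{\lambda_j}{\lambda_j+\Lambda_0}\le k\Lambda_0^{-\min(\alpha,1)}=kL^{-\beta}.$$
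So Lemma 4.4 applies to the first sample with $\Lambda=\Lambda_0$. We work on its event, and denote by $p_1\ge\dots\ge p_k$ the eigenvalues of $P$.

For $1\le i\le\lceil1/\delta\rceil$, put $t_i=2^i\Lambda_0/\delta$ and $r_i=\#\{j:p_j>t_i\}$. If $p_j>t_1$, then $|p_j-\lambda_j|\le2\delta p_j$. Summing geometric series gives $\sum_ir_it_i^\alpha=O(k)$. Let $(r,t)$ be a pair $(r_i,t_i)$ that minimizes $r_it_i^\alpha$, so that $rt^\alpha=O(\delta k)$.

Project the second sample onto the span of the last $k-r$ eigenvectors of $P$. The projected vectors still satisfy (1). Their covariance $\Sigma'$ has $\|\Sigma'\|\le2t$, and its eigenvalues satisfy $\lambda_{j+r}\le\lambda_j'\le\lambda_j$ by interlacing. Therefore $0\le\mathrm{Tr}\,\Sigma'^\alpha-\sum_{j>r}\lambda_j^\alpha\le r(2t)^\alpha$, and
$$\mathrm{Tr}\,\Sigma^\alpha=\sum_{j\le r}p_j^\alpha+\mathrm{Tr}\,\Sigma'^\alpha+O(\delta k).$$

*Step 2: the other eigenvalues.* Timan's theorem [6, Chapter 8] states that a function of Hölder class $C^\alpha[-1,1]$ is approximated by a polynomial of degree at most $m$, for $m\ge\alpha$, with pointwise error $O\big((\sqrt{1-x^2}/m+m^{-2})^\alpha\big)$.

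Take $\Lambda=4t$, $\sigma=\delta^{-1/\alpha}$ and $m=\lceil\sigma\sqrt\Lambda\rceil$. After rescaling, we get a polynomial $Q$ with
$$|Q(x)-x^\alpha|=O\big((\sqrt x/\sigma+\sigma^{-2})^\alpha\big)=O(\delta(1+x^\alpha))\qquad\text{on }[0,\Lambda].$$
Thus $\mathrm{Tr}\,Q(\Sigma')=\mathrm{Tr}\,\Sigma'^\alpha+O(\delta k)$, and $|Q|=O(\Lambda^\alpha)$ on $[0,\Lambda]$.

We apply Lemma 4.5 to a multiple of $Q$, conditionally on the first sample, with $d=C_\delta kL^{-\beta}$. This choice of $d$ is allowed. Indeed, put $y=\lambda_j'/L$. If $\alpha>1$, then $y^2/(1+y)\le y^\beta$. If $\alpha<1$, then $\Lambda_0=L$, so $y$ is bounded in terms of $\delta$ and $y^2/(1+y)\le C_\delta y^\alpha$.

Both $\Lambda$ and $m$ are bounded by powers of $\log k$, and $e^{2m\sqrt{L/\Lambda}}\le k^{4\sigma\sqrt\theta}$. Choose $\theta$ so that $4\sigma\sqrt\theta=1/50$. The standard deviation of $\widehat Q$ is then at most
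$$k^{1+1/50-1/24+o(1)}\le k^{1-1/50}.$$
By Chebyshev's inequality, $\sum_{j\le r}p_j^\alpha+\widehat Q$ has the announced accuracy.

*Step 3: the unknown scale.* In general, let $\ell=(\mathrm{Tr}\,\Sigma^\alpha/k)^{1/\alpha}$, so that $k^{-1-1/\alpha}\mathrm{Tr}\,\Sigma\le\ell\le\mathrm{Tr}\,\Sigma$. By (4), a bounded number of extra observations give a number $\ell_0\in[\mathrm{Tr}\,\Sigma,3\mathrm{Tr}\,\Sigma]$ with probability at least $0.95$.

Put $\ell_i=2^{-i}\ell_0$. Applying Steps 1 and 2 to the same data divided by $\sqrt{\ell_i}$ gives an estimate $T_i$ of $(\ell/\ell_i)^\alpha$. Only $O(\log k)$ indices satisfy $\ell_i\ge\ell$. With probability $1-o(1)$, the error is $O(\delta)$ for all of them.

Stop at the first $i$ with $T_i\ge2^{-\alpha-1}$. For small $\delta$, this happens no later than the last index with $\ell_i\ge\ell$, since there $(\ell/\ell_i)^\alpha>2^{-\alpha}$. Then $k\ell_i^\alpha T_i$ estimates $\mathrm{Tr}\,\Sigma^\alpha$ with relative error $O(\delta)$. We have used $O(k/(\log k)^{2\beta})$ observations, and Theorem 4.1 is proved. ∎
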